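\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\st}{\le_{\mathrm{st}}}
\newcommand{\avr}{\mathsf{AV@R}}
\DeclareMathOperator*{\essinf}{ess\,inf}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator{\diag}{diag}

\title{The Law Invariant Risk Measures That Keep\\ Linear-Quadratic-Gaussian Control Linear}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
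We classify the one step risk measures for which discounted infinite horizon linear-quadratic-Gaussian control, with a nested criterion and full state observation, has affine optimal policies. The risk measure is monotone, translation invariant and a Borel function of the law, and it is extended to unbounded costs by truncation. Neither convexity nor additivity is assumed. We prove that an affine policy is optimal in every model with finite value, in every dimension, if and only if the risk of each Gaussian quadratic cost below the breakdown level is a constant plus a mixture of entropic risks, where the constant and the mixing measure depend on the cost only through its largest eigenvalue. We then parametrize all the resulting Riccati equations by families of operator monotone functions. For convex risk measures with a dominated convergence property, the constant vanishes and the mixing measure does not depend on the cost. An example shows that convexity alone does not imply this.
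\end{abstract}

\section{Introduction}

Composing one step risk measures is the standard way to make a control problem risk averse while keeping dynamic programming available \cite{RS,Rus}. U\u{g}urlu \cite{U} studies this criterion in infinite horizon for nonnegative unbounded costs; see also \cite{BG}. A main reason to allow unbounded costs is the linear-quadratic (LQ) regulator. In \cite{U} it is treated under Average-Value-at-Risk by truncating the horizon, which leads to a recursion for functions on the state space. Under the expectation, the same problem reduces to one matrix equation and is solved by linear feedback. It is natural to ask which risk measures retain such a solution.

The classical example is the entropic risk measure with Gaussian noise. It is due to Jacobson \cite{J} and Whittle \cite{W}, and its discounted nested form is due to Hansen and Sargent \cite{HS}. For coherent risk measures, Sopasakis and Vlahakis \cite{SV} show that the finite horizon value functions are a Riccati term plus a convex Lipschitz residual, and they approximate the residual. Other authors obtain tractable problems by changing the criterion: through an upper bound \cite{CL}, a variance constraint \cite{TKRP}, or an adversary who fixes the noise law in advance \cite{TIKK}. These works start from a given criterion or class of criteria. We know of no earlier description of all the risk measures that have a Riccati equation.

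Entropic risk measures also have axiomatic characterizations. Kupper and Schachermayer \cite{KS} derive them from time consistency together with law invariance of the whole dynamic evaluation. That result places no restriction on the one step mappings of a nested criterion. Mu, Pomatto, Strack and Tamuz \cite{MPST}, strengthening \cite{GKLT}, prove that a monotone law invariant statistic which is \emph{additive over independent sums} is a mixture of entropic risk measures. Optimality of affine policies does not imply additivity, even on quadratic costs, as our results will show.

In this paper, we solve the classification problem for Gaussian noise and full state observation. Theorem \ref{thm:main} shows that affine policies are optimal in all well posed models, of all dimensions, exactly when
\[
\rho(X)=h(\tau)+\int \frac1a\log\E e^{aX}\,\mu_\tau(da)
\]
for every Gaussian quadratic cost $X$ whose largest eigenvalue $\tau$ is below the level at which $\rho$ becomes infinite. Here each $\mu_\tau$ is a probability measure. The theorem is an equivalence, so no further condition is placed on the values of $\rho$ at other random variables. It applies to nonconvex risk measures, such as quantiles and general distortions. Theorem \ref{thm:ric} gives the corresponding Riccati equation, and Theorem \ref{thm:sym} determines exactly which equations occur. Theorem \ref{thm:cvx} shows that, under convexity and dominated convergence, $h=0$ and $\mu_\tau$ does not depend on $\tau$.

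The difficult direction is necessity. From \cite{MPST} we take the idea that inequalities between entropic risks become stochastic dominance after a suitable independent variable is added. The subsequent use of the Riesz theorem also follows \cite{GKLT,MPST}. In our problem, however, the added variable must itself be a quadratic cost, and additivity is not available. We show that a single noncentral Gaussian square is a suitable variable. We then replace additivity by a M\"untz type approximation, which uses additional noise channels whose eigenvalues have an arbitrarily small sum.

Section 2 collects the background and describes the control model. Section 3 states the problem and the results, and Section 4 proves them. Section 5 gives explicit regulators, shows that a breakdown level is the price of any Riccati equation that inflates the cost matrix, and constructs a convex risk measure whose mixing measure does depend on $\tau$.

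\section{Theoretical Background}

\subsection{Law Invariant Risk Measures}

Let $(\Omega,\mathcal F,\PP)$ be a standard atomless probability space. Random variables represent costs. In this paper, a \emph{risk measure} is a mapping $\rho:L^\infty\to\R$ with the following properties.
\begin{itemize}
\item[(A1)] If $X\le Y$, then $\rho(X)\le\rho(Y)$.
\item[(A2)] $\rho(0)=0$, and $\rho(X+c)=\rho(X)+c$ for $c\in\R$.
\item[(A3)] $\rho(X)$ is a function of the law of $X$. On the laws carried by any fixed compact interval, this function is Borel for the weak topology.
\end{itemize}
Measurability is needed only to define nested costs. For $X$ bounded below, possibly taking the value $+\infty$, we set
\begin{equation}\label{eq:ext}
\rho(X)=\lim_{n\to\infty}\rho(X\wedge n)\in(-\infty,\infty].
\end{equation}
The extension is monotone, translation invariant and law invariant. Write $X\st Y$ if $\PP(X>x)\le\PP(Y>x)$ for all $x$. By the quantile coupling, $X\st Y$ implies $\rho(X)\le\rho(Y)$. Since $X\wedge n\le\theta X+(1-\theta)n$ for $0<\theta<1$, we also have
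\begin{equation}\label{eq:theta}
\rho(\theta X)\uparrow\rho(X)\quad\text{as }\theta\uparrow1,\qquad X\ge0.
\end{equation}

If $\rho$ is convex, then it has the Fatou property \cite{JST}, so the measurability in (A3) is automatic. In that case $\rho\ge\E$ and
\begin{equation}\label{eq:dual}
\rho(X)=\sup_\varphi\{\E[\varphi X]-\alpha(\varphi)\},
\end{equation}
where $\varphi$ ranges over probability densities and $\alpha$ is a penalty function \cite{FS}. By monotone convergence, \eqref{eq:dual} holds for all $X$ bounded below. In particular, the extension is convex.

The \emph{entropic risk measures} are
\[
K_a(X)=\frac1a\log\E e^{aX}\quad(a\in\R\setminus\{0\}),\qquad K_0(X)=\E X,\qquad K_{-\infty}(X)=\essinf X.
\]
They are additive over independent sums and nondecreasing in $a$. If $X$ is bounded below and $K_b(X)<\infty$ for some $b>0$, then $a\mapsto K_a(X)$ is continuous on the compact interval $[-\infty,b]$. We denote this function by $K(X)$.

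\subsection{Controlled Linear-Gaussian Framework}

Fix a discount factor $\gamma\in(0,1)$. A \emph{model} consists of matrices $A,B,G$, $Q\succeq0$ and $R\succ0$ of arbitrary compatible dimensions. Its dynamics and one step cost are
\[
x_{n+1}=Ax_n+Bu_n+G\xi_n,\qquad c(x,u)=\tfrac12\big(x^\top Qx+u^\top Ru\big),
\]
where the $\xi_n$ are independent standard Gaussian vectors. A \emph{policy} $\pi$ is a sequence of Borel rules $u_n=\pi_n(x_0,\dots,x_n)$. Let $\rho_n$ denote $\rho$ applied to the dependence on $\xi_n$, with the history up to time $n$ held fixed. For $x_0=x$ and $c_n=c(x_n,u_n)$, put $J_0=0$ and
\[
J_N(x,\pi)=c_0+\gamma\rho_0\big(c_1+\gamma\rho_1\big(c_2+\dots+\gamma\rho_{N-2}(c_{N-1})\big)\big).
\]
This sequence increases with $N$, and we denote its limit by $J(x,\pi)$. It is the nested criterion of \cite{Rus,U}.

\subsection{Gaussian Quadratic Costs}

For $p>0$ and $m\in\R$, let $W(p,m)=\frac p2(m+Z)^2$, where $Z$ is standard normal. Its law increases stochastically with $|m|$. Let $\cQ$ be the class of random variables distributed as
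\begin{equation}\label{eq:Q}
X=c+\sum_{i=1}^nW(p_i,m_i),\qquad c\in\R,\quad n\ge0.
\end{equation}
\emph{In sums of members of $\cQ$, the summands are always taken independent.} We call $p_1,\dots,p_n$ the eigenvalues of $X$ and put $\tau(X)=\max_ip_i$, with $\tau(X)=0$ if $n=0$. A Gaussian integration gives
\begin{equation}\label{eq:K}
K_a(X)=c+\sum_{i=1}^n\Big(\omega_{p_i}(a)+\frac{m_i^2}2\,\eta_{p_i}(a)\Big),\qquad -\infty\le a<1/\tau(X),
\end{equation}
where
\begin{equation}\label{eq:eta}
\eta_p(a)=\frac p{1-ap},\qquad \omega_p(a)=-\frac{\log(1-ap)}{2a}=\int_0^p\eta_q(a)\,\frac{dq}{2q}.
\end{equation}
Both functions vanish at $a=-\infty$, and $\eta_0=0$. For $a\ge1/\tau(X)$ we have $K_a(X)=\infty$. Thus $\tau(X)$ depends only on the law of $X$.

The \emph{breakdown level} of $\rho$ is
\[
\delta=\sup\{p\ge0:\rho(pZ^2/2)<\infty\}\in[0,\infty].
\]

\begin{lemma}\label{lem:fin}
Let $X\in\cQ$. If $\tau(X)<\delta$, then $\rho(X)<\infty$. If $\tau(X)>\delta$, then $\rho(X)=\infty$.
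\end{lemma}

\begin{proof}
Let $\tau(X)<q<p<\delta$. For $x\ge0$ we have $\PP(X>x)\le C_1e^{-x/q}$ and $\PP(W(p,0)>x)\ge C_2e^{-x/q}$, with positive constants $C_1,C_2$. Hence $X\st W(p,0)+C$ for some $C$. The second claim follows from $c+W(\tau(X),0)\st X$.
\end{proof}

For a given model and $P\succeq0$, define
\[
\Phi_P(y)=\rho\big(\tfrac12(y+G\xi)^\top P(y+G\xi)\big).
\]
Let $p_i$ be the eigenvalues of $S=P^{1/2}GG^\top P^{1/2}$, and let $z_i$ be the coordinates of $P^{1/2}y$ in an orthonormal eigenbasis. The argument of $\rho$ is distributed as
\begin{equation}\label{eq:diag}
\frac12\sum_{p_i=0}z_i^2+\sum_{p_i>0}W\big(p_i,z_i/\sqrt{p_i}\big).
\end{equation}
It belongs to $\cQ$, and its largest eigenvalue $\|S\|=\|G^\top PG\|$ does not depend on $y$. Moreover, $\Phi_P(y)\ge\Phi_P(0)$.

\subsection{Operator Monotone Functions}

A function $f$ on an interval is \emph{operator monotone} if $P\preceq P'$ implies $f(P)\preceq f(P')$ for symmetric matrices of any size with spectra in that interval. By Loewner's theorem \cite{Lo,Si}, an operator monotone function on $(0,\tau)$ has the form
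\begin{equation}\label{eq:loe}
f(p)=\beta_0+\beta p+\int_{\R\setminus(0,\tau)}\Big(\frac1{t-p}-\frac t{1+t^2}\Big)\nu(dt),
\end{equation}
where $\beta\ge0$ and $\nu$ is a positive measure with $\int(1+t^2)^{-1}d\nu<\infty$. We use the theorem in the following form.

\begin{lemma}\label{lem:loe}
For $f:[0,\tau]\to\R$, the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is continuous and operator monotone, $f(0)=0$, and $\limsup_{p\downarrow0}f(p)/p\le1$.
\item[(b)] $f(p)=\int\eta_p\,d\mu$ for a probability measure $\mu$ on $[-\infty,1/\tau)$.
\end{itemize}
\end{lemma}

\begin{proof}
Assume (a). Write $f(p)-f(q)$ using \eqref{eq:loe} and let $q\downarrow0$. Monotone convergence gives $\nu(\{0\})=0$ and
\[
f(p)=\beta p+\int\eta_p(1/t)\,t^{-2}\nu(dt),\qquad 0<p<\tau.
\]
So $f(p)=\int\eta_p\,d\mu$ for a positive measure $\mu$ on $(-\infty,1/\tau]$. Fatou's lemma, applied to $f(p)/p$ as $p\downarrow0$, shows that its mass is at most one. We place the missing mass at $-\infty$. Letting $p\uparrow\tau$ shows that there is no atom at $1/\tau$ and that the formula holds at $p=\tau$.

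Assume (b). Each function $p\mapsto\eta_p(a)$ is operator monotone, because inversion reverses the order of positive definite matrices. Continuity follows by dominated convergence, and $f(p)/p\le(1-p/\tau)^{-1}$ for $0<p<\tau$.
\end{proof}

\section{Main Problem}

The control problem is
\begin{equation}\label{eq:prob}
V^*(x)=\inf_\pi J(x,\pi).
\end{equation}
A model is \emph{well posed} if $V^*(x)<\infty$ for every $x$. A policy is \emph{optimal} if it attains \eqref{eq:prob} for every $x$.

\begin{definition}
A risk measure has the \emph{affine property} if every well posed model has an optimal policy of the form $u_n=Lx_n+l$.
\end{definition}

If $\delta=0$, then every nonconstant member of $\cQ$ has infinite risk. We exclude this case for the rest of the paper.

\begin{assumption}\label{ass}
The mapping $\rho$ satisfies (A1)--(A3), is extended by \eqref{eq:ext}, and has $\delta>0$.
\end{assumption}

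\begin{theorem}\label{thm:main}
Under Assumption \ref{ass}, the following are equivalent.
\begin{itemize}
\item[(a)] $\rho$ has the affine property.
\item[(b)] For every $\tau\in(0,\delta)$, there are a probability measure $\mu_\tau$ on $[-\infty,1/\tau)$ and a real number $h(\tau)$ such that
\begin{equation}\label{eq:rep}
\rho(X)=h(\tau)+\int K_a(X)\,\mu_\tau(da)\qquad\text{for all }X\in\cQ\text{ with }\tau(X)=\tau.
\end{equation}
\end{itemize}
The measures $\mu_\tau$ and the numbers $h(\tau)$ are unique.
\end{theorem}

When (b) holds, we call
\[
f(p,\tau)=\int\eta_p\,d\mu_\tau,\qquad 0\le p\le\tau,\quad 0<\tau<\delta,
\]
the \emph{symbol} of $\rho$. For $X$ as in \eqref{eq:Q} with $\tau(X)=\tau$, the number $f(p_i,\tau)$ is the coefficient of $m_i^2/2$ in $\rho(X)$. In particular, it is finite. For $P\succeq0$ with $\|G^\top PG\|<\delta$, let $S=P^{1/2}GG^\top P^{1/2}$ and put
\[
M(P)=P^{1/2}\psi(S)P^{1/2},\qquad\text{where }\psi(0)=1\text{ and }\psi(p)=f(p,\|S\|)/p\text{ for }p>0.
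\]
The expectation has $M(P)=P$, and $K_a$ with $a\in\R$ has $M(P)=P(I-aGG^\top P)^{-1}$.

\begin{theorem}\label{thm:ric}
Suppose that condition (b) of Theorem \ref{thm:main} holds.
\begin{itemize}
\item[(a)] In every well posed model, $V^*(x)=\frac12x^\top Px+\kappa$ with $P\succeq0$, and a stationary linear policy is optimal. If $\|G^\top PG\|<\delta$, then, with $M=M(P)$,
\begin{equation}\label{eq:ric}
P=Q+\gamma A^\top MA-\gamma^2A^\top MB(R+\gamma B^\top MB)^{-1}B^\top MA,
\end{equation}
and the policy is $u=-\gamma(R+\gamma B^\top MB)^{-1}B^\top MAx$.
\item[(b)] If \eqref{eq:ric} has a solution $\widetilde P\succeq0$ with $\|G^\top\widetilde PG\|<\delta$, then the model is well posed, and the matrix $P$ in (a) is the smallest such solution.
\end{itemize}
\end{theorem}

The next theorem determines which equations \eqref{eq:ric} occur. Section \ref{sec:lq} shows that different symbols give different controllers.

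\begin{theorem}\label{thm:sym}
Let $\delta\in(0,\infty]$, and let $f(p,\tau)$ be a real function defined for $0\le p\le\tau$ and $0<\tau<\delta$. There is a risk measure with the affine property, breakdown level $\delta$ and symbol $f$ if and only if either $\delta=\infty$ and $f\equiv0$, or the following three conditions hold.
\begin{itemize}
\item[(S1)] Each $f(\cdot,\tau)$ is continuous and operator monotone on $[0,\tau]$, with $f(0,\tau)=0$ and $\limsup_{p\downarrow0}f(p,\tau)/p\le1$.
\item[(S2)] For each $p\in(0,\delta)$, the function $f(p,\cdot)$ is nondecreasing on $[p,\delta)$ and left continuous on $(p,\delta)$.
\item[(S3)] $\liminf_{\tau\downarrow0}f(\tau,\tau)/\tau>0$.
\end{itemize}
\end{theorem}

We say that $\rho$ has the \emph{dominated convergence property} if $\rho(X_n)\downarrow\rho(X)$ whenever $X_n\downarrow X$, $X$ is bounded below and $\rho(X_1)<\infty$.

\begin{theorem}\label{thm:cvx}
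Let $\rho$ satisfy Assumption \ref{ass}, be convex and have the dominated convergence property. Then $\rho$ has the affine property if and only if there is a probability measure $\mu$ on $[0,1/\delta]$ such that
\[
\rho(X)=\int K_a(X)\,\mu(da)\qquad\text{for all }X\in\cQ\text{ with }\tau(X)<\delta.
\]
\end{theorem}

Every compactly supported probability measure $\mu$ on $[0,\infty)$ occurs here, since $\int K_a\,\mu(da)$ itself satisfies the hypotheses.

\section{Proof of Main Results}

We begin by turning the affine property into a statement about $\rho$ alone.

\begin{lemma}\label{lem:quad}
Suppose that $\rho$ has the affine property, and let $p_1,\dots,p_n\in(0,\delta)$. Then $\Phi(m)=\rho\big(\sum_iW(p_i,m_i)\big)$ is an affine function of $(m_1^2,\dots,m_n^2)$.
\end{lemma}

\begin{proof}
The function $\Phi$ is finite by Lemma \ref{lem:fin}, and $\Phi\ge\Phi(0)\ge0$. Let $D=\diag(p_1,\dots,p_n)$ and $r>0$. Consider the model with state $(x,y)\in\R^{2n}$ given by
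\begin{equation}\label{eq:test}
x_{k+1}=0,\qquad y_{k+1}=x_k+u_k+\xi_k,\qquad c=\tfrac12y^\top Dy+\tfrac{\gamma r}2|u|^2.
\end{equation}
Since $x_k=0$ for $k\ge1$ and $\Phi\ge\Phi(0)$, backward induction gives
\[
J((x,y),\pi)\ge\tfrac12y^\top Dy+\gamma\Big(\tfrac r2|u_0|^2+\Phi(x+u_0)\Big)+\frac{\gamma^2}{1-\gamma}\Phi(0),
\]
with equality when all later controls vanish. The model is therefore well posed. An affine optimal policy, evaluated at the states $(x,0)$, provides an affine map $z_r(x)$ that attains
\[
e(x)=\inf_z\Big\{\tfrac r2|z-x|^2+\Phi(z)\Big\}.
\]
Using $z_r(x)$ as a competitor at $x'$, we obtain
\[
e(x')\le e(x)+r(x-z_r(x))^\top(x'-x)+\tfrac r2|x'-x|^2.
\]
Together with the same inequality for $x$ and $x'$ exchanged, this shows that $e$ is differentiable with the affine gradient $r(x-z_r(x))$. Hence $e$ is a polynomial of degree at most two, and so is $\Phi\circ z_r$.

We have $|z_r(x)-x|^2\le2\Phi(x)/r$. Applying this at the origin and at the basis vectors shows that $z_r$ is invertible for large $r$. Thus $\Phi$ is a polynomial of degree at most two. It is even in each coordinate, which proves the claim.
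\end{proof}

In \cite{MPST}, strict inequalities between all entropic risks of two bounded variables are shown to give stochastic dominance after some independent variable is added. We need a version in which all three variables belong to $\cQ$.

\begin{lemma}\label{lem:cat}
Let $X,Y\in\cQ$ and $\tau>\max\{\tau(X),\tau(Y)\}$. Suppose that $K_a(X)<K_a(Y)$ for all $a\in[-\infty,1/\tau]$. Then
\[
X+W(\tau,m)\st Y+W(\tau,m)\qquad\text{for all sufficiently large }m.
\]
\end{lemma}

\begin{proof}
After scaling and translating, we may assume that $\tau=1$ and $\essinf X=0$. Then $d=\essinf Y>0$. Put $H(y)=\PP(Y>y)-\PP(X>y)$. This function vanishes for $y<0$, and it is positive and nondecreasing on $(0,d)$. For some $C,\epsilon>0$, it satisfies $|H(y)|\le Ce^{-(1+\epsilon)y}$. The hypothesis gives
\begin{equation}\label{eq:lap}
\int_0^\infty e^{ay}H(y)\,dy=\frac{\E e^{aY}-\E e^{aX}}a>0,\qquad-\infty<a\le1,
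\end{equation}
where the quotient means $\E Y-\E X$ at $a=0$.

Let $k=\sqrt2\,m$. The density $w$ of $W(1,m)$ is proportional to $x^{-1/2}e^{-x}\cosh(k\sqrt x)$ on $(0,\infty)$. For $x>0$, the difference $\PP(Y+W(1,m)>x)-\PP(X+W(1,m)>x)$ equals $w(x)F(k,x)$, where
\[
F(k,x)=\int_0^xe^y\sqrt{\frac x{x-y}}\;\frac{\cosh(k\sqrt{x-y})}{\cosh(k\sqrt x)}\,H(y)\,dy.
\]
For $x\le d$ the difference is nonnegative. So, if the lemma fails, there is a sequence of pairs $(k,x)$ with $k\to\infty$, $x>d$ and $F(k,x)<0$. We may assume that $k/(2\sqrt x)\to b\in[0,\infty]$ along this sequence. We will use
\begin{equation}\label{eq:tail}
\int_{x/2}^xe^y\sqrt{\frac x{x-y}}\,|H(y)|\,dy\le\sqrt2\,Cxe^{-\epsilon x/2}.
\end{equation}

Suppose first that $b<\infty$. Then $x\to\infty$, and the integrand of $F$ converges pointwise to $e^{(1-b)y}H(y)$. On $(0,x/2)$ its absolute value is at most $\sqrt2\,Ce^{-\epsilon y}$. The rest of the integral tends to zero by \eqref{eq:tail}. Hence $F(k,x)$ converges to the positive number \eqref{eq:lap} with $a=1-b$, a contradiction.

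Suppose next that $b=\infty$. By \eqref{eq:tail} and the same bound on $(0,x/2)$, the integral $\int_0^xe^y\sqrt{x/(x-y)}\,|H(y)|\,dy$ is at most a constant $C'$ independent of $x$. Keeping only the contributions of $(d/4,d/2)$ and $(d,x)$, we find
\[
\cosh(k\sqrt x)\,F(k,x)\ge\frac d4H(d/4)\cosh\big(k\sqrt{x-d/2}\big)-C'\cosh\big(k\sqrt{x-d}\big).
\]
The ratio of the first hyperbolic cosine on the right to the second is at least $\frac12\exp\big(kd/(4\sqrt x)\big)$, which tends to infinity. Hence $F(k,x)>0$ eventually, again a contradiction.
\end{proof}

The next lemma is a case of the classical density theory for rational functions with prescribed poles \cite{Ach}. We include a proof by Chebyshev--Markov fractions. What matters for us is that the numbers $q_j$ have a small sum.

\begin{lemma}\label{lem:dense}
Let $0<\epsilon<\tau$ and $q_j=\epsilon/j^2$ for $j\ge1$. The linear span of the functions $\eta_{q_j}$ is uniformly dense in $\{u\in C[-\infty,1/\tau]:u(-\infty)=0\}$.
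\end{lemma}

\begin{proof}
In the variable $s=1/\tau-a\in[0,\infty]$, we have $\eta_{q_j}=1/(s+v_j^2)$, where $v_j=(1/q_j-1/\tau)^{1/2}$. The $v_j$ are distinct, tend to infinity, and satisfy $\sum1/v_j=\infty$. Let
\[
\Pi_N(t)=\prod_{j=1}^N\frac{v_j+t}{v_j-t}.
\]
The even rational function $\frac12(\Pi_N(t)+1/\Pi_N(t))$ can be written as $C_N(-t^2)$, where $C_N(s)$ is a polynomial of degree at most $N$ divided by $\prod_{j\le N}(s+v_j^2)$. Since $|\Pi_N|=1$ on the imaginary axis, $|C_N(s)|\le1$ for $s\ge0$. If $v>0$ differs from all $v_j$, then $|C_N(-v^2)|\ge\frac12|\Pi_N(v)|\to\infty$. By partial fractions, the function
\[
\frac1{s+v^2}\Big(1-\frac{C_N(s)}{C_N(-v^2)}\Big)
\]
lies in the span. It converges uniformly on $[0,\infty]$ to $1/(s+v^2)$.

The closed span therefore equals the closed span of all functions $1/(s+v^2)$ with $v>0$. By partial fractions and continuity in $v$, this space is an algebra. The Stone--Weierstrass theorem finishes the proof.
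\end{proof}

\begin{lemma}\label{lem:rel}
Suppose that $\rho$ has the affine property, and let $\tau\in(0,\delta)$. There is a probability measure $\mu$ on $[-\infty,1/\tau]$ such that
\begin{equation}\label{eq:rel}
\rho(Y+W(\tau,m))=\rho(W(\tau,m))+\int K_a(Y)\,\mu(da)
\end{equation}
for all $m\in\R$ and all $Y\in\cQ$ with $\tau(Y)<\tau$.
\end{lemma}

\begin{proof}
All maxima and uniform norms below are taken over $[-\infty,1/\tau]$. The variables $Y,Y'\in\cQ$ have all their eigenvalues below $\tau$.

\emph{Step 1: the increment does not depend on $m$.} Put $\Delta_m(Y)=\rho(Y+W(\tau,m))-\rho(W(\tau,m))$. If $c>\max(K(Y)-K(Y'))$, then Lemma \ref{lem:cat} gives $\Delta_m(Y)\le\Delta_m(Y')+c$ for large $m$. Comparing $Y$ with $0$ in both directions shows that $\Delta_m(Y)$ stays bounded as $m\to\infty$. By Lemma \ref{lem:quad} it is affine in $m^2$. It is therefore a constant $\Delta(Y)$, and
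\begin{equation}\label{eq:lip}
\Delta(Y)-\Delta(Y')\le\max\big(K(Y)-K(Y')\big).
\end{equation}

\emph{Step 2: the noncentral terms.} Let $Y$ be as in \eqref{eq:Q}, with list of eigenvalues $\mathbf p=(p_1,\dots,p_n)$. By Lemma \ref{lem:quad},
\[
\Delta(Y)=c+g(\mathbf p)+\sum_if_i(\mathbf p)\,m_i^2/2.
\]
Write $f(p)$ for the coefficient belonging to the list with the single entry $p$. The function $K(Y)-K(W(p_i,m_i))$ does not depend on $m_i$. By \eqref{eq:lip}, the difference $\Delta(Y)-\Delta(W(p_i,m_i))$ is thus bounded in $m_i$. Hence $f_i(\mathbf p)=f(p_i)$.

Given real numbers $c,\lambda_1,\dots,\lambda_n$, apply \eqref{eq:lip} to two variables with the same list $\mathbf p$. The first has constant term $c$ and $m_i^2/2=\lambda_i^+$. The second has constant term $0$ and $m_i^2/2=\lambda_i^-$. We get
\[
c+\sum_i\lambda_if(p_i)\le\max\Big(c+\sum_i\lambda_i\eta_{p_i}\Big).
\]
So the assignments $1\mapsto1$ and $\eta_p\mapsto f(p)$ give a well defined linear functional that is dominated by the maximum. By the Hahn--Banach and Riesz theorems, there is a probability measure $\mu$ with $f(p)=\int\eta_p\,d\mu$ for all $p\in(0,\tau)$.

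\emph{Step 3: the central terms.} By Step 2 and \eqref{eq:K}, the error $\Delta(Y)-\int K(Y)\,d\mu$ depends only on the list $\mathbf p$. We denote it by $\mathcal E(\mathbf p)$. It vanishes for the empty list. By \eqref{eq:lip},
\begin{equation}\label{eq:err}
|\mathcal E(\mathbf p)-\mathcal E(\mathbf p')|\le2\|K(Y)-K(Y')\|
\end{equation}
for \emph{any} $Y$ and $Y'$ with lists $\mathbf p$ and $\mathbf p'$.

Fix $\mathbf p$ and $0<\epsilon<\tau/2$. By Lemma \ref{lem:dense}, there are a list $\mathbf q=(\epsilon/j^2)_{j\le N}$ and real numbers $\lambda_j$ with
\[
\Big\|\sum_i\omega_{p_i}-\sum_j\lambda_j\eta_{q_j}\Big\|\le\epsilon.
\]
Apply \eqref{eq:err} to
\[
Y=\sum_iW(p_i,0)+\sum_jW\Big(q_j,\sqrt{2\lambda_j^-}\Big),\qquad Y'=\sum_jW\Big(q_j,\sqrt{2\lambda_j^+}\Big).
\]
This gives $|\mathcal E(\mathbf p,\mathbf q)-\mathcal E(\mathbf q)|\le2\epsilon$. By \eqref{eq:eta}, $\|\omega_q\|\le q$ for $q\le\tau/2$, so $\|\sum_j\omega_{q_j}\|\le2\epsilon$. Applying \eqref{eq:err} to variables with all $m_i=0$ now gives $|\mathcal E(\mathbf p,\mathbf q)-\mathcal E(\mathbf p)|\le4\epsilon$ and $|\mathcal E(\mathbf q)|\le4\epsilon$. Thus $|\mathcal E(\mathbf p)|\le10\epsilon$. Since $\epsilon$ was arbitrary, $\mathcal E(\mathbf p)=0$.
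\end{proof}

These lemmas give the classification.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Assume (a). Fix $\tau\in(0,\delta)$ and let $\mu_\tau$ be the measure of Lemma \ref{lem:rel}. We first extend \eqref{eq:rel} to the case $\tau(Y)=\tau$. We may assume that $Y\ge0$. Apply \eqref{eq:rel} to $\theta Y$ and let $\theta\uparrow1$. With $W=W(\tau,m)$, we have $\theta(Y+W)\le\theta Y+W\le Y+W$. By \eqref{eq:theta}, the left side converges to $\rho(Y+W)$, which is finite. The right side converges by monotone convergence. So \eqref{eq:rel} holds whenever $\tau(Y)\le\tau$, and its integral is finite. As $K_{1/\tau}(W(\tau,0))=\infty$, the measure $\mu_\tau$ has no atom at $1/\tau$.

Now take $Y=W(\tau,m')$ in \eqref{eq:rel}. The left side is symmetric in $m$ and $m'$. Therefore
\[
h(\tau):=\rho(W(\tau,m))-\int K_a(W(\tau,m))\,\mu_\tau(da)
\]
does not depend on $m$. Every $X\in\cQ$ with $\tau(X)=\tau$ is distributed as $Y+W(\tau,m)$ with $\tau(Y)\le\tau$, so \eqref{eq:rep} follows.

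For uniqueness, note that \eqref{eq:rep} determines $\int\eta_p\,d\mu_\tau$ for all $p<\tau$. By Lemma \ref{lem:dense}, these integrals determine the probability measure $\mu_\tau$, and then $h(\tau)$ is determined as well.

The implication from (b) to (a) is contained in Theorem \ref{thm:ric}, whose proof uses only (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ric}]
By \eqref{eq:K}, \eqref{eq:diag} and \eqref{eq:rep},
\begin{equation}\label{eq:PhiM}
\Phi_P(y)=\Phi_P(0)+\tfrac12y^\top M(P)y\qquad\text{if }\|G^\top PG\|<\delta.
\end{equation}
If $\|G^\top PG\|>\delta$, then $\Phi_P\equiv\infty$. If $\|G^\top PG\|=\delta$, then $\Phi_P=\lim_{\theta\uparrow1}\Phi_{\theta P}$ by \eqref{eq:theta}. Thus, unless $\Phi_P\equiv\infty$, the function $\Phi_P-\Phi_P(0)$ is a pointwise limit of nonnegative quadratic forms. Such a limit is a quadratic form on a linear subspace and equals $+\infty$ elsewhere.

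Define the Bellman operator
\[
Tv(x)=\inf_u\big\{c(x,u)+\gamma\rho\big(v(Ax+Bu+G\xi)\big)\big\}.
\]
Call $v$ \emph{quadratic} if $v(x)=\frac12x^\top Px+\kappa$ with $P\succeq0$ and $\kappa\ge0$. Suppose that $v$ is quadratic and $Tv$ is finite everywhere. Up to a constant, the expression being minimized is then a nonnegative quadratic form on a subspace of pairs $(x,u)$ that projects onto the state space, and it is infinite off that subspace. It is strictly convex in $u$ because $R\succ0$. Hence $Tv$ is quadratic, and the minimum is attained at a linear function of $x$.

(a) Let $V_0=0$ and $V_{N+1}=TV_N$. By induction, $V_N\le J_N(\cdot,\pi)$ for every $\pi$, so $V_N\le V^*<\infty$ and $V_N$ is quadratic. Write $V_N=\frac12x^\top P_Nx+\kappa_N$. These functions increase with $N$. Hence $P_N\uparrow P$ and $\kappa_N\uparrow\kappa$, and $V=\frac12x^\top Px+\kappa$ satisfies $V\le V^*$ and $V\le TV$.

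To prove $TV\le V$, fix $x$ and let $u_N$ attain $TV_N(x)$. Since $\frac12u_N^\top Ru_N\le V(x)$, we have $u_N\to u$ along a subsequence. Put $y_N=Ax+Bu_N$ and $y=Ax+Bu$, and let $\theta\in(0,1)$. The matrices $P_N$ vanish on the kernel of $P$ and converge to $P$, so $P_N\succeq\theta P$ for large $N$. Writing $|z|_P^2=z^\top Pz$, we also have
\[
|y_N+z|_P^2\ge\theta|y+z|_P^2-\frac{|y-y_N|_P^2}{1-\theta}\qquad\text{for all }z.
\]
Therefore $\liminf\Phi_{P_N}(y_N)\ge\Phi_{\theta^2P}(y)$ along the subsequence. Letting $\theta\uparrow1$ gives
\[
V(x)\ge c(x,u)+\gamma\Phi_P(y)+\gamma\kappa\ge TV(x).
\]
So $TV=V$, and the minimum is attained by a linear rule $u=Lx$. For the corresponding stationary policy, induction gives $J_N\le V$ for all $N$. This policy is therefore optimal, and $V^*=V$. If $\|G^\top PG\|<\delta$, we insert \eqref{eq:PhiM} into $TV=V$ and complete the square. This gives \eqref{eq:ric} and the stated policy.

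(b) The function $\widetilde V(x)=\frac12x^\top\widetilde Px+\frac\gamma{1-\gamma}\Phi_{\widetilde P}(0)$ is a nonnegative fixed point of $T$. Its minimizing rule satisfies $J_N\le\widetilde V$ for all $N$, so $V^*\le\widetilde V$. Hence the model is well posed and $P\preceq\widetilde P$. In particular $\|G^\top PG\|<\delta$, and $P$ solves \eqref{eq:ric} by (a).
\end{proof}

\subsection{The Symbols That Occur}

\begin{proof}[Proof of Theorem \ref{thm:sym}]
\emph{Necessity.} Condition (S1) follows from Lemma \ref{lem:loe}. For $p\le s<\tau<\delta$, put $X_s=W(p,m)+W(s,0)$ and $X_\tau=W(p,m)+W(\tau,0)$. Then
\[
(s/\tau)X_\tau\st X_s\st X_\tau.
\]
Letting $m\to\infty$ in $\rho(X_s)\le\rho(X_\tau)$ gives $f(p,s)\le f(p,\tau)$. By \eqref{eq:theta}, $\rho(X_s)\to\rho(X_\tau)$ as $s\uparrow\tau$. Subtracting the case $m=0$ from the case $m=\sqrt2$ gives $f(p,s)\to f(p,\tau)$. This proves (S2).

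Suppose that (S3) fails, so that $f(\tau_j,\tau_j)/\tau_j\to0$ for some $\tau_j\downarrow0$. Let $X\in\cQ$ have $\essinf X=0$, let $n\ge1$, and choose $m_j$ with $\tau_jm_j^2/2=n$. Then $W(\tau_j,m_j)\to n$ in probability. Since $\PP(X>1)<1$, it follows that $X\wedge n\st1+W(\tau_j,m_j)$ for large $j$. Therefore
\[
\rho(X\wedge n)\le1+\rho(W(\tau_1,0))+n\,f(\tau_j,\tau_j)/\tau_j.
\]
Let $j\to\infty$ and then $n\to\infty$. We obtain a bound on $\rho(X)$ that is uniform over all such $X$. Hence $\delta=\infty$ and $f\equiv0$.

\emph{Sufficiency.} The case $\delta=\infty$, $f\equiv0$ is realized by $\rho=\essinf$. Assume (S1)--(S3), and let $\mu_\tau$ represent $f(\cdot,\tau)$ as in Lemma \ref{lem:loe}. For $X$ as in \eqref{eq:Q} with $\tau=\tau(X)\in(0,\delta)$, define
\begin{equation}\label{eq:rho0}
\rho^\circ(X)=\int K(X)\,d\mu_\tau=c+\sum_i\Big(\int_0^{p_i}f(q,\tau)\frac{dq}{2q}+\frac{m_i^2}2f(p_i,\tau)\Big).
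\end{equation}
For constants, put $\rho^\circ(c)=c$. By (S1) and (S2), the expression \eqref{eq:rho0} is nondecreasing in each $p_i$. For bounded $Y$, define
\[
\rho(Y)=\inf\big\{\rho^\circ(X):\ X\text{ as in \eqref{eq:Q} with }p_i,m_i\text{ rational},\ \tau(X)<\delta,\ Y\st X\big\}.
\]
This functional lies between $\essinf Y$ and $\esssup Y$. It is monotone, translation invariant and law invariant. For each of the countably many choices of $(p_i,m_i)_i$, the smallest admissible $c$ is a supremum of differences of quantiles at rational levels. Hence $\rho$ is a Borel function of the law. We extend it by \eqref{eq:ext} and evaluate it at a variable $X$ as in \eqref{eq:Q}, with $c=0$ and $\tau=\tau(X)>0$.

Suppose first that $\tau<\delta$. Given $\theta\in(0,1)$, choose rational numbers $p_i'\in[\theta p_i,p_i]$ and $m_i'\ge|m_i|$. Then
\[
X\wedge n\st(1-\theta)n+\sum_iW(p_i',m_i').
\]
Letting $m_i'\downarrow|m_i|$, $\theta\uparrow1$ and then $n\to\infty$, we get $\rho(X)\le\rho^\circ(X)<\infty$.

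Now let $\tau>0$ be arbitrary, and suppose that $\rho(X)<\infty$. Choose $X_n\in\cQ$ with $\tau_n=\tau(X_n)<\delta$, $X\wedge n\st X_n$ and $\rho^\circ(X_n)\le\rho(X)+1/n$. Note that $X_n\ge0$. We claim that
\begin{equation}\label{eq:lsc}
\liminf_n\tau_n\ge\tau.
\end{equation}
Otherwise, for some $s\in(0,\tau)$, we have $\tau_n\le s$ along a subsequence. The function $q\mapsto f(q,q)$ is nondecreasing. So (S2) and (S3) give $\beta\in(0,1]$ such that $f(q,t)\ge f(q,q)\ge\beta q$ whenever $0<q\le t\le s$ and $t<\delta$. Fix $a\in(1/\tau,1/s)$. By \eqref{eq:K} and \eqref{eq:rho0}, along the subsequence,
\[
K_a(X\wedge n)\le K_a(X_n)\le\frac{\E X_n}{1-as}\le\frac{\rho^\circ(X_n)}{\beta(1-as)}.
\]
The right side is bounded, whereas $K_a(X)=\infty$. This contradiction proves \eqref{eq:lsc}. In particular $\tau\le\delta$. Together with the previous paragraph, this shows that $\rho$ has breakdown level $\delta$.

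Finally, let $\tau<\delta$, $\theta\in(0,1)$ and $s\in(\theta\tau,\tau)$. By \eqref{eq:lsc}, for large $n$ we have $\tau_n\ge s$, so $\mu_{\tau_n}$ is carried by $[-\infty,1/s]$. On this interval $K((\theta X)\wedge n)\to K(\theta X)$ uniformly, by Dini's theorem. Hence
\[
\rho^\circ(X_n)\ge\int K((\theta X)\wedge n)\,d\mu_{\tau_n}=\int K(\theta X)\,d\mu_{\tau_n}-o(1)\ge\rho^\circ(\theta X)-o(1),
\]
where the last step uses (S2). Thus $\rho(X)\ge\rho^\circ(\theta X)$. For $0<q'<q\le\tau$ and $\theta$ near one, we have $f(q',\theta\tau)\le f(\theta q,\theta\tau)\le f(q,\tau)$. Left continuity in the second variable and continuity in the first give $f(\theta q,\theta\tau)\uparrow f(q,\tau)$. So $\rho^\circ(\theta X)\uparrow\rho^\circ(X)$ as $\theta\uparrow1$, and $\rho(X)=\rho^\circ(X)$. This is \eqref{eq:rep} with $h=0$. By Theorem \ref{thm:main}, $\rho$ has the affine property, and its symbol is $f$.
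\end{proof}

\subsection{The Convex Case}

The largest eigenvalue is not differentiable where two eigenvalues meet at the top. The next lemma shows that a convex risk measure with dominated convergence has no corresponding kink.

\begin{lemma}\label{lem:kink}
Let $\rho$ be convex with the dominated convergence property. Let $Y\in\cQ$ be nonnegative, and put $\Gamma_Y(s,t)=\rho(Y+W(s,0)+W(t,0))$. If $\tau(Y)<\tau<\delta$, then
\[
\Gamma_Y(\tau+\epsilon,\tau-\epsilon)-\Gamma_Y(\tau,\tau)=o(\epsilon)\qquad\text{as }\epsilon\downarrow0.
\]
\end{lemma}

\begin{proof}
Let $Y,Z_1,Z_2$ be independent, with $Z_1,Z_2$ standard normal. Put $X=Y+\frac\tau2(Z_1^2+Z_2^2)$ and $H=\frac12(Z_1^2-Z_2^2)$. Let $\mathcal X$ be the space of random variables $U$ with $|U|\le C(1+X)$ for some $C$. It contains $H$. For $U\in\mathcal X$, the function $\epsilon\mapsto\rho(X+\epsilon U)$ is finite and convex near zero, by Lemma \ref{lem:fin}. Its right derivative $\rho'(U)$ at zero is a sublinear functional on $\mathcal X$. We must show that $\rho'(H)=0$.

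By the Hahn--Banach theorem, there is a linear functional $\ell\le\rho'$ with $\ell(H)=\rho'(H)$. It is positive by (A1). If $U_n\downarrow0$ in $\mathcal X$, then for a small fixed $\epsilon>0$,
\[
0\le\ell(U_n)\le\frac{\rho(X+\epsilon U_n)-\rho(X)}\epsilon\longrightarrow0.
\]
Hence $E\mapsto\ell(1_E)$ is a finite measure that is absolutely continuous with respect to $\PP$. If $\varphi$ is its density, then monotone approximation gives $\ell(U)=\E[\varphi U]$ on $\mathcal X$. For any $X'\in\mathcal X$ with the same law as $X$,
\begin{equation}\label{eq:swap}
\E[\varphi(X'-X)]\le\rho(X')-\rho(X)=0.
\end{equation}

We deduce that $\varphi$ is a function of $X$. Fix $y\ge0$. Since the law of $X$ has no atoms, there is $x\in[-\infty,\infty]$ with $\PP(X>x)=\PP(\varphi>y)$. The events $\{\varphi>y,\,X\le x\}$ and $\{\varphi\le y,\,X>x\}$ then have the same probability. Suppose that it is positive. Choose a subset of each, of equal positive probability, on which $X$ is bounded. Define $X'$ by exchanging the conditional laws of $X$ on these two subsets and leaving $X$ unchanged elsewhere. Then $X'\in\mathcal X$ has the law of $X$, and
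\[
\E[\varphi(X'-X)]=\E[(\varphi-y)(X'-X)]>0,
\]
contrary to \eqref{eq:swap}. Thus $\{\varphi>y\}=\{X>x\}$ almost surely. As $y$ was arbitrary, $\varphi$ is almost surely a function of $X$. Exchanging $Z_1$ and $Z_2$ preserves $X$ and changes the sign of $H$. Therefore $\rho'(H)=\E[\varphi H]=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cvx}]
Sufficiency follows from Theorem \ref{thm:main}. For necessity, we start from \eqref{eq:rep}.

\emph{Step 1: $\mu_\tau$ is constant.} Let $Y=W(p,m)$ with $p<\delta$. The functions $\Gamma_Y$ and $\Gamma_0$ are finite and convex on $(0,\delta)^2$, hence continuous. For $p<s<\delta$ and any $t\in(0,s]$,
\[
d(s):=\int K(Y)\,d\mu_s=\Gamma_Y(s,t)-\Gamma_0(s,t).
\]
So $d$ is continuous on $(p,\delta)$, and by Lemma \ref{lem:kink} its right derivative vanishes everywhere. Thus $d$ is constant. Since $m$ is arbitrary, $f(p,\cdot)$ is constant on $(p,\delta)$. For $s<t$, the measures $\mu_s$ and $\mu_t$ are therefore probabilities on $[-\infty,1/s]$ that agree on all $\eta_p$ with $p<s$. They are equal by Lemma \ref{lem:dense}. The common measure $\mu$ is carried by $[-\infty,1/\delta]$. We write $f(p)=\int\eta_p\,d\mu$.

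\emph{Step 2: $h=0$.} The function $g(s)=\int\omega_s\,d\mu=\int_0^sf(q)\,dq/(2q)$ is continuously differentiable on $(0,\delta)$, and $g(0+)=0$. For $t\le s$ we have $\Gamma_0(s,t)=g(s)+g(t)+h(s)$. Hence $h$ is continuous, and by Lemma \ref{lem:kink} its right derivative vanishes. So $h$ is constant. By convexity, $0\le\Gamma_0(\theta s,\theta s)\le\theta\,\Gamma_0(s,s)\to0$ as $\theta\downarrow0$. Thus $h=0$.

\emph{Step 3: $\mu$ is carried by $[0,1/\delta]$.} Fix $\tau\in(0,\delta)$ and $p_0,\dots,p_N\in(0,\tau)$. In $\R^{N+1}$, put
\[
e=(1,0,\dots,0)^\top,\qquad v=(0,v_1,\dots,v_N)^\top,\qquad y=(0,1,\dots,1)^\top,
\]
and let $H=ev^\top+ve^\top$ and $P_\epsilon=\diag(p_0,\dots,p_N)+\epsilon H$. Take $G=I$. For each $t$, the function $\epsilon\mapsto\Phi_{P_\epsilon}(ty)$ is convex on a fixed neighborhood of zero. Divide by $t^2$ and let $t\to\infty$. By \eqref{eq:PhiM}, the function $\epsilon\mapsto y^\top f(P_\epsilon)y$ is convex there.

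For real $a\le1/\delta$, put $S_a=(I-aP_\epsilon)^{-1}$. The second derivative of $P_\epsilon S_a$ in $\epsilon$ is $2aS_aHS_aHS_a$. Since $\|S_a\|\le C/(1+|a|)$ for small $|\epsilon|$, we may differentiate under the integral sign. At $\epsilon=0$ we obtain
\[
\int_{(-\infty,1/\delta]}\frac a{1-ap_0}\Big(\sum_{j=1}^N\frac{v_j}{1-ap_j}\Big)^2\mu(da)\ge0.
\]
The factor $a/(1-ap_0)$ is bounded. By Lemma \ref{lem:dense}, the sum may therefore be replaced by any continuous function on $[-\infty,1/\tau]$ that vanishes at $-\infty$. Choosing one that is nonzero exactly on $(-\infty,0)$ gives $\mu((-\infty,0))=0$. Finally, $\rho\ge\E$ implies $f(p)\ge p$, while $f(p)/p\to\mu(\R)$ as $p\downarrow0$. So $\mu$ has no atom at $-\infty$.
\end{proof}

\section{Applications}

\subsection{Explicit Discounted LQ Regulators}\label{sec:lq}

Let $\rho$ have the affine property. In the model \eqref{eq:test}, the unique optimal first control is
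\begin{equation}\label{eq:gain}
u_i=-\frac{f(p_i,\tau)}{r+f(p_i,\tau)}\,x_i,\qquad\tau=\max_jp_j.
\end{equation}
So the symbol can be read off from the optimal gains, and Theorem \ref{thm:sym} lists the possible controller designs below the breakdown level without repetition.

As an example, let $b>0$ and $\rho=\frac1b\int_0^bK_a\,da$. This risk measure is convex, its breakdown level is $1/b$, and its symbol is $f(p)=-\frac1b\log(1-bp)$. When $G=I$, equation \eqref{eq:ric} holds with
\[
M(P)=-\frac1b\log(I-bP).
\]
For an entropic risk measure $K_a$, the quantity $1/p-1/f(p)$ is the constant $a$. Here it tends to $b/2$ as $p\downarrow0$ and to $b$ as $p\uparrow1/b$. By \eqref{eq:gain}, there is a model with two noise channels whose optimal gain is not that of any entropic criterion.

Consider next the scalar regulator $x_{n+1}=x_n+u_n+\xi_n$ of \cite[Section 5.2]{U}, with $Q=R=1$, standard Gaussian noise and unconstrained controls. For the same $\rho$ with $b<1/2$, equation \eqref{eq:ric} reads
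\[
P=1+\frac{\gamma f(P)}{1+\gamma f(P)}.
\]
It has a root in $(1,2)$ by the intermediate value theorem. By Theorem \ref{thm:ric}, the smallest root gives the exact infinite horizon optimal policy $u_n=-(P-1)x_n$.

\subsection{The Necessity of Breakdown}

The entropic criterion with $a>0$ becomes infinite when the noise is large enough \cite{J,W}. The same happens for every risk measure with the affine property whose symbol exceeds $p$ at some point.

\begin{corollary}
Let $\rho$ satisfy Assumption \ref{ass} and have the affine property. Then
\[
f(p,\tau)\le\frac p{1-p/\delta}\qquad\text{for }0<p\le\tau<\delta,
\]
with equality for $K_{1/\delta}$. In particular, if $\delta=\infty$, then $M(P)\preceq P$ for all $P\succeq0$. If $\delta=\infty$ and $\rho$ is convex, then $\rho$ is the expectation.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:sym}, $f(p,\tau)\le f(p,t)\le p/(1-p/t)$ for $\tau<t<\delta$. Letting $t\uparrow\delta$ proves the first two assertions.

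The last assertion follows by the ``collapse to the mean'' argument; compare \cite{BKMS}. Since $f(1,1)\le1$, we have $\rho(mZ+Z^2/2)\le\rho(Z^2/2)<\infty$ for all $m$. Let $\varphi$ be a density with $\alpha(\varphi)<\infty$ in \eqref{eq:dual}. Choose a standard normal $Z$ such that $\varphi$ is a nondecreasing function of $Z$. Then $\E[\varphi(mZ+Z^2/2)]$ is bounded above in $m$, so $\E[\varphi Z^2]<\infty$ and $\E[\varphi Z]=0$. A nondecreasing function of $Z$ that is uncorrelated with $Z$ is constant. Thus $\varphi=1$ and $\rho=\E$.
\end{proof}

The two risk measures used in \cite{U}, Average-Value-at-Risk and mean-deviation, are convex and have $\delta=\infty$. They therefore have the affine property only when they reduce to the expectation.

\subsection{A Convex Risk Measure with Variable Risk Aversion}

We show that dominated convergence cannot be dropped from Theorem \ref{thm:cvx}. Let $\avr_{1-e^{-r}}(Y)$ be the average of the quantiles of $Y$ over the levels in $(1-e^{-r},1)$. For bounded $Y$, define $\rho(Y)$ as the infimum of all $v$ for which some $s\in[0,1)$ satisfies
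\begin{equation}\label{eq:ex}
K_{1/(1-s)}(Y)\le v,\qquad\avr_{1-e^{-r}}(Y)\le v+2\sqrt{r(v-\E Y)}+sr\quad\text{for all }r>0.
\end{equation}

\begin{proposition}
This $\rho$ is a convex risk measure with $\delta=1/2$, and
\[
\rho(X)=K_{1/(1-\tau(X))}(X)\qquad\text{for all }X\in\cQ\text{ with }\tau(X)<1/2.
\]
Hence it has the affine property, and $\mu_\tau$ is the point mass at $1/(1-\tau)$.
\end{proposition}

\begin{proof}
The function $(Y,s)\mapsto(1-s)\log\E e^{Y/(1-s)}$ is jointly convex, being the perspective of a convex function. So \eqref{eq:ex} defines a convex set of triples $(Y,v,s)$. The constraints remain true if $Y$ is decreased, or if the same constant is added to $Y$ and $v$. They depend only on the law of $Y$, and $\E Y\le\rho(Y)\le\esssup Y$. Thus $\rho$ is a convex risk measure.

Let $X\in\cQ$ have $\tau=\tau(X)>0$ and variance $\sigma^2$. From \eqref{eq:K}, \eqref{eq:eta} and the identity $\eta_q(a)-q=aq^2/(1-aq)$, we get
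\[
\frac{a\sigma^2}2\le K_a(X)-\E X\le\frac{a\sigma^2}{2(1-a\tau)},\qquad0<a<1/\tau.
\]
Jensen's inequality gives $\avr_{1-e^{-r}}(X)\le K_a(X)+r/a$. Taking $1/a=\tau+\sigma/\sqrt{2r}$, we obtain
\[
\avr_{1-e^{-r}}(X)\le\E X+\sqrt{2r\sigma^2}+\tau r.
\]
If $\tau<1/2$, then $v=K_{1/(1-\tau)}(X)$ is finite and $\sigma^2\le2(v-\E X)$. So \eqref{eq:ex} holds for $X$ with this $v$ and $s=\tau$, and therefore for every $X\wedge n$. Thus $\rho(X)\le K_{1/(1-\tau)}(X)$.

Conversely, let $\tau>0$ be arbitrary and suppose that $\rho(X)<\infty$. Choose $(v_n,s_n)$ satisfying \eqref{eq:ex} for $X\wedge n$, with $v_n\to\rho(X)$. Along a subsequence, $s_n\to s\in[0,1]$. Passing to the limit in the second constraint gives $\avr_{1-e^{-r}}(X)\le sr+O(\sqrt r)$ as $r\to\infty$. Since $c+W(\tau,0)\st X$, the left side is at least $\tau r-o(r)$. Hence $s\ge\tau$. The first constraint now gives $\rho(X)\ge K_{1/(1-s')}(X)$ for every $s'\in[0,\tau)$. If $\tau>1/2$, the choice $s'=1/2$ contradicts $\rho(X)<\infty$. If $\tau<1/2$, we let $s'\uparrow\tau$ and obtain the stated formula. The affine property follows from Theorem \ref{thm:main}.
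\end{proof}

This risk measure is not additive on $\cQ$: for $0<s<t<1/2$, we have $\rho(W(s,0)+W(t,0))>\rho(W(s,0))+\rho(W(t,0))$. So even among convex risk measures, the affine property does not imply the additivity assumed in \cite{GKLT,MPST}.

\end{document}
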